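\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\bt}{\bar{t}}
\newcommand{\bX}{\bar{X}}
\newcommand{\bY}{\bar{Y}}
\newcommand{\bZ}{\bar{Z}}
\newcommand{\scales}{\mathcal{T}}

\begin{document}

\title{Compressed Sensing with Training Data\\ under Optimal Stable Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

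\begin{abstract}
  Welper showed that easy training problems can make hard sparse recovery problems $Ax=b$ tractable, if all solutions are combinations of few columns of an unknown random matrix $X \in \R^{n\times p}$ with about $s$ non-zeros per column. For combinations of $t$ columns, his theorem requires $A \in \R^{m\times n}$ to have stable rank of order $\frac{n}{s}\, t\log(ep/t)$. Together with its other assumptions, this forces $m \gtrsim t\sqrt{n}$ and $p \lesssim \sqrt{n}$.

  We remove the factor $n/s$. If the columns of $A$ have comparable norms, stable rank of order $t\log(ep/t)$ suffices as soon as $s \gtrsim \log p$, and both bounds are optimal up to constants. In this range $AX$ may violate the restricted isometry property, so we prove a robust null space property directly. We also learn $X$ when it has many more columns than rows. As a result, $n$ can be as large as $\exp(cm/\log m)$ instead of $m^2$.
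\end{abstract}

\section{Introduction}

Given a matrix $A \in \R^{m\times n}$, typically with $m<n$, and measurements $b\in\R^m$, compressed sensing asks for a solution with the fewest non-zero entries,
\begin{equation}\label{eq:l0}
  \min_{x\in\R^n} \|x\|_0 \quad\text{subject to}\quad Ax=b.
\end{equation}
For arbitrary $A$ this is $NP$-hard \cite{Natarajan}. Replacing $\|x\|_0$ by $\|x\|_1$ gives a linear program, which finds all $t$-sparse solutions exactly when the matrix has the \emph{null space property (NSP)} of order $t$: every non-zero $h$ in its kernel satisfies $\|h_S\|_1<\|h_{S^c}\|_1$ whenever $|S|\le t$. The usual route to the NSP is the stronger \emph{restricted isometry property (RIP)}, which says that the matrix nearly preserves the Euclidean norm of sparse vectors, see \cite{FR}.

Welper \cite{W21} proposed to compensate for a missing NSP by training. In his model, the solutions of interest are $x=Xz$, with $t$-sparse $z$ and an unknown random matrix $X\in\R^{n\times p}$ with about $s$ non-zeros per column. One first solves easy problems from the same model, extracts $X$ from their solutions, and then applies $\ell_1$-minimization to $AX$ in place of $A$. His main result \cite[Theorem 4.2]{W21} guarantees success if sparse solutions are unique, enough samples are easy, and
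\begin{equation}\label{eq:old}
  \sr(A) := \frac{\|A\|_F^2}{\|A\|^2} \gtrsim \frac{n}{s}\, t\log\frac{ep}{t},
  \qquad n \gtrsim p^2\log^2 p,
  \qquad \frac{2}{p}\le\frac{s}{n}\lesssim\frac{1}{\sqrt p}.
\end{equation}
These conditions impose two limits. Uniqueness needs $m\gtrsim st$, and multiplying this by the first condition gives $m\gtrsim t\sqrt n$, as observed in \cite{W21}. The other two conditions give $m \gtrsim s\gtrsim p\log^2p$, so that for large $p$ the trained system $AXz=b$ is not under-determined.

The stable rank condition comes from an RIP theorem of Kasiviswanathan and Rudelson \cite{KR}, and it reappears unchanged in the sequel \cite{W23}. The other conditions come from the dictionary learning algorithm of Spielman, Wang and Wright \cite{SWW}. Its sharper analyses \cite{LV,Adamczak,BN} reduce $p^2\log^2p$ to $p\log p$, and \cite{W23} allows any $X$ of full column rank if the training samples are random. All of these keep $p\le n$, and none affects the bound $m\gtrsim t\sqrt n$.

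In this paper, we replace the stable rank condition by
\begin{equation}\label{eq:new}
  \sr(A)\gtrsim t\log\frac{ep}{t}, \qquad s\gtrsim\mu(A)\log p,
  \qquad\text{where}\quad \mu(A):=\frac{n\max_j\|A_j\|_2^2}{\|A\|_F^2}
\end{equation}
and $A_j$ are the columns of $A$. For normalized columns $\mu(A)=1$, and the first condition is the one that \cite{KR} requires for a \emph{dense} Gaussian $X$. Thus logarithmically many non-zeros per column are as good as $n$ of them, however coherent $A$ is. Both conditions follow from \eqref{eq:old}, and neither can be improved by more than a constant. We also give a factorization algorithm that, for training samples with boundedly many components, only needs $\log p\lesssim s\lesssim n$. Together, these results remove both limits.

Section \ref{sec:setup} describes the model and the algorithms, and Section \ref{sec:compare} relates our approach to earlier techniques. The results are stated in Section \ref{sec:main} and proven in Section \ref{sec:proof}.

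\section{Problem Setup and Algorithms}
\label{sec:setup}

\paragraph{Data Model}

We keep the model of \cite{W21}. A solution $x=Xz$ is assembled from the columns $X_k$ of a \emph{component matrix} by a $t$-sparse \emph{combinator} $z$. The training data are the columns of $B=AXZ\in\R^{m\times q}$, where $Z$ has $\bt$-sparse columns. Training problems are meant to be simple, so the case of most interest is $\bt\ll t$. The setting of \cite{W21} corresponds to $\bt=t$, and this number is called $t/2$ there.

\begin{definition}[\cite{SWW,W21}]\label{def:model}
  A matrix $X\in\R^{n\times p}$ is \emph{restricted Bernoulli-Subgaussian with parameter $\theta=s/n$} if $X_{jk}=\Omega_{jk}R_{jk}$, where all factors are independent, the $\Omega_{jk}$ are Bernoulli variables of mean $\theta$, and the $R_{jk}$ are copies of a symmetric variable $R$ with
  \[
    \Pr[R=0]=0,\quad \E|R|\ge\tfrac1{10},\quad \nu^2:=\E R^2\le1,\quad \Pr[|R|>y]\le 2e^{-y^2/2}\quad(y>0).
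  \]
\end{definition}

\paragraph{Sparse Recovery Given the Component Matrix}

Training can determine at best a \emph{scaled permutation} $\bX=XP\Gamma$, with a permutation matrix $P$ and an invertible diagonal matrix $\Gamma$. As in \cite{W21}, we normalize its columns by $S_{\bX}:=\operatorname{diag}(\|\bX_k\|_2^{-1})$. The routine $\textsc{SparseRecovery}(b,\bX)$ solves
\begin{equation}\label{eq:l1}
  \min_{z}\|z\|_1\quad\text{subject to}\quad A\bX S_{\bX}z=b
\end{equation}
and returns $\bX S_{\bX}z$.

\paragraph{Learning the Component Matrix}

Algorithm \ref{alg:train} applies $\ell_1$-minimization to every sample and retains the set $L$ of those with a sparse result. If sparse solutions are unique, the retained results form the matrix $\bY=XZ_L$, where $Z_L$ consists of the columns of $Z$ indexed by $L$. Only the final factorization differs from \cite{W21}.

\begin{algorithm}
  \begin{algorithmic}
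    \Function{Train}{$u,\tau,B$}
      \State For $l=1,\dots,q$, let $Y_l$ minimize $\|y\|_1$ subject to $Ay=B_l$.
      \State Let $L=\{l:\|Y_l\|_0\le u\}$ and $\bY=[Y_l]_{l\in L}$.
      \State \Return $\bX$, computed from $\bY$ by \textsc{Ratios}, \textsc{Lines} or \textsc{ER-SpUD}.
    \EndFunction
  \end{algorithmic}
  \caption{Training with sparsity bound $u$ and threshold $\tau$.}
  \label{alg:train}
\end{algorithm}

If $p>n$, the column span of a product $Y=XZ$ is typically all of $\R^n$ and says nothing about $X$. We therefore look at a few samples at a time. These involve few components, whose supports hardly overlap, so that most non-zero rows of the corresponding block of $Y$ are multiples of rows of the same block of $Z$. For a set $U$ of samples and $l\in U$, write $Y_{jU}=(Y_{jl'})_{l'\in U}$ and define the set of frequent ratios
\[
  H_l(U):=\big\{\rho\in\R^U:\ \text{at least $\tau$ rows $j$ satisfy } Y_{jl}\ne0 \text{ and } Y_{jU}=Y_{jl}\,\rho\big\}.
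\]
Algorithm \ref{alg:ratios} enlarges $U$ until it distinguishes all components of sample $l$, and then reads off their rows of $Z$ one entry at a time.

\begin{algorithm}
  \begin{algorithmic}
    \Function{Ratios}{$Y,\tau$}
      \For{each sample $l$}
        \State $U=\{l\}$
        \State While some $l'$ has $|H_l(U\cup\{l'\})|>|H_l(U)|$, add it to $U$.
        \State Extend each $\rho\in H_l(U)$ to all samples: copy entry $l'\notin U$ from
        \State \quad the element of $H_l(U\cup\{l'\})$ that agrees with $\rho$ on $U$.
      \EndFor
      \State Let the rows of $\bZ$ be the extended vectors, one from each parallel class.
      \State \Return $\bX=Y\bZ^+$, where $\bZ^+$ is the pseudo-inverse.
    \EndFunction
  \end{algorithmic}
  \caption{Factorization by frequent ratios.}
  \label{alg:ratios}
\end{algorithm}

For tall $X$, two other routines need no restriction on $\bt$. The routine \textsc{Lines} picks one non-zero vector from each line through the origin that contains at least $\tau$ non-zero rows of $Y$, uses these as the rows of $\bZ$, and returns $Y\bZ^+$. The routine \textsc{ER-SpUD} is the algorithm of \cite{SWW} in the version of \cite{Adamczak}. For all pairs $j<j'$, it minimizes $\|y\|_1$ over the column span of $Y$ subject to $y_j+y_{j'}=1$, and then greedily selects a basis of sparsest minimizers.

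\paragraph{Unknown Sparsity}

If $s$ and $\bt$ are unknown, we search over the parameters, following \cite{W21}. The routine $\textsc{TrainAndRecover}(b,B)$ runs \textsc{Train} and \textsc{SparseRecovery} for all $u,\tau\in\{1,\dots,n\}$ and all three factorizations. It discards runs in which a step is undefined or \eqref{eq:l1} is infeasible, and returns the sparsest solution found. All routines use polynomially many linear programs and exact arithmetic operations.

\section{Comparison with Isometries and Expanders}
\label{sec:compare}

The central question is when $AX$ has the NSP. Two special cases are well understood, by different methods.

\begin{itemize}
  \item If $X$ is dense, $\|AXz\|_2$ concentrates, and $\sr(A)\gtrsim t\log(ep/t)$ yields the RIP \cite[Theorem 3.1]{KR}. For sparse $X$, the same argument loses the factor $n/s$ \cite[Theorem 3.4]{KR}. Better concentration inequalities cannot lead to \eqref{eq:new}, because very sparse matrices do not have the RIP \cite{Chandar}, see Proposition \ref{prop:optimal}.

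  \item If $A$ is the identity, the NSP of sparse random matrices follows from graph expansion \cite{BGIKS}, see also \cite{GMM}, and \cite{Abdalla} for independent $0/1$ entries. These arguments count rows that only one of a few given columns touches. A general matrix $A$ mixes the rows, and there is nothing left to count.
\end{itemize}

Our proof covers both cases at once. From \cite{BGIKS} we take the idea of processing the columns in the order of their coefficients. Along this order we build an approximate dual certificate in stages, as is done in a different way in the golfing scheme \cite{Gross}. The role of an untouched row is played by a direction orthogonal to a small subspace, a device from constructive discrepancy theory \cite{LM,LRR}. The signs of the steps are chosen so that a potential does not increase, as in Spencer's balancing games \cite{Spencer}, and the potential is the Gaussian mixture used for self-normalized martingales \cite{PKL}. To apply these deterministic tools to a random matrix, we expose its entries in an adaptive order and use only those that happen to have the desired sign.

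\section{Main Result}
\label{sec:main}

Below, $c$ and $C$ denote positive absolute constants, whose values may differ between occurrences. We always assume $p\ge2$ and that $t,\bt\in\{1,\dots,p\}$. A matrix $M$ with $p$ columns has the \emph{robust NSP of order $t$ with constants $(\kappa,\beta)$} if
\[
  \|h_S\|_1\le\kappa\|h_{S^c}\|_1+\beta\|Mh\|_2\qquad\text{for all } h\in\R^p \text{ and } |S|\le t.
\]
We first record that this is all that the recovery step needs.

\begin{proposition}\label{prop:recovery}
  Let $\bX$ be a scaled permutation of a matrix $X$ without zero columns. Assume that for some matrix $W$, the product $WA\bX S_{\bX}$ has the robust NSP of order $t$ with $\kappa<1$. Then $\textnormal{\textsc{SparseRecovery}}(AXz,\bX)=Xz$ for all $t$-sparse $z$.
\end{proposition}

\begin{proof}
  Write $Xz=\bX S_{\bX}\bar z$, where $S=\supp\bar z$ has at most $t$ elements. Any other feasible point of \eqref{eq:l1} is $\bar z+h$ with $h\ne0$ and $WA\bX S_{\bX}h=0$. Hence $\|\bar z+h\|_1\ge\|\bar z\|_1-\|h_S\|_1+\|h_{S^c}\|_1>\|\bar z\|_1$.
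\end{proof}

The preconditioner $W$ only enters the analysis, and the algorithms need not know it. On a first reading, one may take $W=I$.

\begin{theorem}\label{th:main}
  There are absolute constants $c,C>0$ for which the following holds. Consider the assumptions
  \begin{enumerate}[label=(A\arabic*)]
    \item\label{A1} $B=AXZ$, where $A\in\R^{m\times n}$ is fixed, $X\in\R^{n\times p}$ is restricted Bernoulli-Subgaussian with parameter $s/n$, and $Z\in\R^{p\times q}$ has $\bt$-sparse columns.

    \item\label{A2} For some fixed matrix $W$ with $WA\ne0$,
    \begin{equation}\label{eq:sr}
      \sr(WA)\ge Ct\log\frac{ep}{t},\qquad s\ge C\mu(WA)\log p,
    \end{equation}
    and at least one of the following two conditions holds:
    \begin{gather}
      C\bt^2\log p\le s\le cn/\bt^2, \label{eq:wide}\\
      n\ge Cp\log p\quad\text{and}\quad s/n\le c/\sqrt p. \label{eq:tall}
    \end{gather}

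    \item\label{A3} $u\ge2s\bt$, and $A$ is injective on the set of $u$-sparse vectors.

    \item\label{A4} The matrix $Z_L$ of the retained samples has rank $p$.
  \end{enumerate}
  Run Algorithm \ref{alg:train} with $\tau=\lceil s/20\rceil$. Use \textnormal{\textsc{Ratios}} if \eqref{eq:wide} holds. Otherwise, use \textnormal{\textsc{Lines}} if $s/n<2/p$ and \textnormal{\textsc{ER-SpUD}} if $s/n\ge2/p$.

  Then with probability at least $1-C/p$, simultaneously for all $Z$ for which the assumptions hold, the output $\bX$ is a scaled permutation of $X$ and
  \[
    \bar M:=\frac{\sqrt n}{\|WA\|_F}\,WA\bX S_{\bX}
  \]
  has the robust NSP of order $t$ with constants $(\frac12,C\sqrt t)$. In particular, $\textnormal{\textsc{SparseRecovery}}(AXz,\bX)=Xz$ for every $t$-sparse $z$.
\end{theorem}

The robust NSP also gives stability after training. If $\|y-\bar Mz\|_2\le\epsilon$ and $\hat z$ has minimal $\ell_1$-norm subject to $\|y-\bar M\hat z\|_2\le\epsilon$, then $\|\hat z-z\|_1\le 6\min_{|S|\le t}\|z_{S^c}\|_1+C\sqrt t\,\epsilon$, by \cite[Theorem 4.19]{FR}.

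Up to the values of the constants, the assumptions of \cite[Theorem 4.2]{W21} imply ours with $W=I$ and $\bt=t$. Indeed, $\|A_j\|_2\le\|A\|$ gives
\begin{equation}\label{eq:mu}
  1\le\mu(A)\le n/\sr(A),
\end{equation}
and $t\log(ep/t)\ge\log p$, so that \eqref{eq:old} implies \eqref{eq:sr} and \eqref{eq:tall}. Assumption \ref{A3} is the same for $\bt=t$ and weaker for $\bt<t$. In place of \ref{A4}, \cite{W21} requires that $XZ_L$ has rank $p$, which is stronger and excludes $p>n$. The conclusion of \cite{W21} is an RIP. Whenever its stable rank condition holds, this RIP remains valid for our $\bX$ by \cite[Corollary 5.2]{W21}. Under \eqref{eq:sr} alone it is false in general.

The next corollary shows how little \eqref{eq:sr} asks of $A$.

\begin{corollary}\label{cor:every}
  Condition \eqref{eq:sr} holds for a suitable $W$ in each of the following cases.
  \begin{enumerate}[label=(\roman*)]
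    \item The columns of $A$ have equal norms, $\sr(A)\ge Ct\log(ep/t)$ and $s\ge C\log p$.
    \item $A$ is any matrix with $\rank(A)\ge C\big(t\log\frac{ep}{t}+\frac ns\log p\big)$.
    \item $A=A_0D$ and $s\ge C\log p$. Here $A_0\in\R^{m\times n}$, $m<n$, is any matrix that is injective on $st$-sparse vectors, and $D$ is a suitable positive diagonal matrix that depends only on $A_0$.
  \end{enumerate}
\end{corollary}

In (ii), the product of $t$ and $n/s$ in \eqref{eq:old} has become a sum. In (iii), note that $D$ changes neither supports nor uniqueness in \eqref{eq:l0}, although it does rescale the data model. So, in suitable units for the unknowns, the uniqueness assumption of \cite{W21} makes a separate stable rank assumption unnecessary.

We now ask how flat $A$ can be. For bounded $\bt$ we may take $s\sim\log p$. The hard problems then need about $t\log(ep/t)$ rows and the easy ones about $s\log n$. As verified in Section \ref{sec:feasible}, all assumptions can be met with
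\[
  m\sim t\log\frac{ep}{t}+\log p\,\log n,\qquad\text{instead of}\qquad m\gtrsim t\sqrt n.
\]
The next proposition shows that \eqref{eq:sr} is sharp and that the passage from RIP to NSP is unavoidable. We make no optimality claim for \eqref{eq:wide} and \eqref{eq:tall}.

\begin{proposition}\label{prop:optimal}
  \begin{enumerate}[label=(\roman*)]
    \item For any $A$ and $X$, if $AX$ has the NSP of order $t\ge2$, then $\max_W\sr(WA)=\rank(A)\ge ct\log(ep/t)$.
    \item Let $A=[I_m,\dots,I_m,0]\in\R^{m\times n}$ contain $k$ identity blocks, so that $\sr(A)=m$ and $\mu(A)=n/(km)$. If $s\le\min\{\frac n2,\frac14\mu(A)\log p\}$, then $AX$ has a zero column with probability at least $1-e^{-\sqrt p}$.
    \item There are instances of Theorem \ref{th:main} with $n\to\infty$ in which, with probability tending to one, $\bar M$ has unit columns but $\|\bar Mz\|_2\ge c\sqrt n/\log n$ for a $t$-sparse unit vector $z$.
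  \end{enumerate}
\end{proposition}

Finally, the parameters of the training algorithm need not be known.

\begin{theorem}\label{th:unknown}
  In the setting of Theorem \ref{th:main}, let $A$ also be injective on $2st$-sparse vectors. With probability at least $1-C/p$, if \ref{A1}--\ref{A4} hold for some $u$, then for every $t$-sparse $z$ and $b=AXz$, the vector $Xz$ is the unique solution of \eqref{eq:l0} and $\textnormal{\textsc{TrainAndRecover}}(b,B)=Xz$.
\end{theorem}

\section{Proof of the Main Results}
\label{sec:proof}

Section \ref{sec:nsp} proves the NSP of $AX$ and is the core of the paper. Section \ref{sec:factor} treats the factorization, and Section \ref{sec:algorithms} combines the two. Corollary \ref{cor:every}, Proposition \ref{prop:optimal} and examples follow in Section \ref{sec:feasible}.

\subsection{The NSP for \texorpdfstring{$AX$}{AX}}
\label{sec:nsp}

\begin{theorem}\label{th:nsp}
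  Let $A\in\R^{m\times n}$ be non-zero, let $X\in\R^{n\times p}$ be as in Definition \ref{def:model}, and assume
  \[
    \sr(A)\ge Ct\log\frac{ep}{t},\qquad s\ge C\mu(A)\log p.
  \]
  Then with probability at least $1-p^{-2}$, the matrix $M=\sqrt{n/s}\,AX/\|A\|_F$ has the robust NSP of order $t$ with constants $(\frac14,C\sqrt t)$.
\end{theorem}

We may assume that $t$ is a power of two. Otherwise, round it up and append $p$ independent columns to $X$. This changes the assumptions by a factor of at most two, and the conclusion passes to smaller orders and to subsets of the columns.

\paragraph{Notation}

Let $a_j:=A_j/(\sqrt\theta\|A\|_F)$, $r:=\sr(A)$ and $d:=s/\mu(A)$. Then $M=[a_1,\dots,a_n]X$ and, for all $w\in\R^m$,
\begin{equation}\label{eq:normal}
  \theta\sum_j\|a_j\|_2^2=1,\qquad \theta\sum_j\ip{a_j,w}^2\le\frac{\|w\|_2^2}{r},\qquad \|a_j\|_2^2\le\frac1d.
\end{equation}
We fix the dyadic scales $\scales:=\{1,2,4,\dots,t\}$ and the numbers
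\[
  \alpha:=\frac1{6400},\qquad\delta:=\frac\alpha{400},\qquad\eta:=\frac\delta{50},\qquad\lambda_\ell:=\frac8\delta\log\frac{ep}{\ell}\quad(\ell\in\scales).
\]
Since $\lambda_{t/2^k}\le(1+k)\lambda_t$, we have $\sum_{\ell\in\scales}\ell\lambda_\ell\le4t\lambda_t$. For large $C$, the assumptions therefore give
\begin{equation}\label{eq:small}
  \sum_{\ell\in\scales}\ell\lambda_\ell\le\eta r,\qquad\max_{\ell\in\scales}\lambda_\ell\le\eta d.
\end{equation}
In particular, $t\le\eta r$ and $1/d\le\eta$.

For $v\in\R^m$ and positive semi-definite $Q\in\R^{m\times m}$, define the potential
\begin{gather*}
  \Phi(v,Q):=\theta\sum_{\ell\in\scales}\frac{\ell}{\lambda_\ell}\sum_{j=1}^n\Big[\phi\big(3\lambda_\ell\ip{a_j,v},\,9\lambda_\ell^2\,a_j^TQa_j\big)-1\Big],\\
  \phi(x,y):=\frac{1}{\sqrt{1+y}}\exp\Big(\frac{x^2}{2(1+y)}\Big).
\end{gather*}
We have $\Phi(0,0)=0$. By Lemma \ref{lem:phi}(i), applied to each term, every $w\in\R^m$ satisfies
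\begin{equation}\label{eq:average}
  \tfrac12\Phi(v+w,Q+ww^T)+\tfrac12\Phi(v-w,Q+ww^T)\le\Phi(v,Q).
\end{equation}

\paragraph{Construction of a Certificate}

Let $x_1,\dots,x_p$ be independent copies of a column of $X$, with entries $x_{ij}$, and let $\xi_i:=\sum_jx_{ij}a_j$. We construct a vector $v$ that correlates with most of $\xi_1,\dots,\xi_t$ and with few of the other $\xi_i$.

Start with $v=0$ and $Q=0$, and perform rounds $i=1,\dots,t$. Round $i$ exposes the entries of $x_i$. It keeps a set $J$ of exposed indices and a subset $J^+$ of accepted ones, both initially empty. As long as
\begin{equation}\label{eq:loop}
  \theta\sum_{j\in J}\|a_j\|_2^2<\frac12\qquad\text{and}\qquad\sum_{j\in J^+}\|a_j\|_2^2<\alpha,
\end{equation}
it repeats the following steps.
\begin{enumerate}
  \item Let $\Pi$ be the orthogonal projection onto the span of $\xi_1,\dots,\xi_{i-1}$, the partial sum $\zeta:=\sum_{j\in J}x_{ij}a_j$, the vector $v$, and all eigenvectors of $Q$ with eigenvalue larger than $16i/r$.
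  \item Choose the smallest $j\notin J$ with
  \begin{equation}\label{eq:choice}
    \|\Pi a_j\|_2^2+\frac{r}{8i}\ip{a_j,v}^2<\frac12\|a_j\|_2^2,
  \end{equation}
  and set $w:=a_j-\Pi a_j$.
  \item Choose $\sigma\in\{\pm1\}$ with $\Phi(v+\sigma w,Q+ww^T)\le\Phi(v,Q)$, preferring $+1$. This is possible by \eqref{eq:average}.
  \item Expose $x_{ij}$ and add $j$ to $J$. If $\sigma x_{ij}\ge1/20$, add $j$ to $J^+$ and replace $(v,Q)$ by $(v+\sigma w,Q+ww^T)$.
\end{enumerate}
When the loop ends, the round exposes the remaining entries of $x_i$ without changing $v$ or $Q$.

\begin{lemma}\label{lem:invariants}
  The index in Step 2 always exists. Throughout round $i$, we have
  \begin{equation}\label{eq:invariants}
    \|v\|_2^2=\tr Q\le i,\qquad\|Q\|\le\frac{16i}{r}+\frac1d,\qquad\Phi(v,Q)\le0,
  \end{equation}
  and for every $\ell\in\scales$ with $\ell\ge i$,
  \begin{equation}\label{eq:spread}
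    \theta\sum_{j=1}^n\Big(e^{2\lambda_\ell^2\ip{a_j,v}^2}-1\Big)\le9\eta\lambda_\ell.
  \end{equation}
\end{lemma}

\begin{proof}
  We prove \eqref{eq:invariants} and the existence of $j$ by induction over the steps. Since $w\perp v$, an update adds $\|w\|_2^2\le\|a_j\|_2^2$ to both $\|v\|_2^2$ and $\tr Q$. By \eqref{eq:loop}, a whole round adds at most $\alpha+1/d\le1$. The vector $w$ lies in the span of the eigenvectors of $Q$ with eigenvalue at most $16i/r$. This span is invariant under $Q+ww^T$, which has norm at most $16i/r+1/d$ on it and agrees with $Q$ on its orthogonal complement. This gives the second bound, and the third follows from Step 3.

  As $\tr Q\le i$, at most $r/16$ eigenvalues exceed $16i/r$. Hence $\rank\Pi\le t+1+r/16\le r/8$, and \eqref{eq:normal} yields
  \[
    \theta\sum_{j=1}^n\Big[\|\Pi a_j\|_2^2+\frac r{8i}\ip{a_j,v}^2\Big]\le\frac{\rank\Pi}{r}+\frac{\|v\|_2^2}{8i}\le\frac14<\theta\sum_{j\notin J}\frac12\|a_j\|_2^2,
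  \]
  where the last step uses \eqref{eq:loop}. Thus some $j\notin J$ satisfies \eqref{eq:choice}.

  For \eqref{eq:spread}, let $y_{\ell j}:=9\lambda_\ell^2a_j^TQa_j$ and let $\phi_{\ell j}$ be the corresponding value of $\phi$ in the potential. By \eqref{eq:normal}, we have $\theta\sum_ja_j^TQa_j\le\tr Q/r$. With $\Phi\le0$ and \eqref{eq:small}, this gives
  \begin{equation}\label{eq:sum}
    \theta\sum_{\ell\in\scales}\frac\ell{\lambda_\ell}\sum_j\Big[\phi_{\ell j}-1+\frac{y_{\ell j}}2\Big]\le\frac92\,\frac{\tr Q}{r}\sum_{\ell\in\scales}\ell\lambda_\ell\le\frac92\eta i.
  \end{equation}
  All brackets are non-negative by Lemma \ref{lem:phi}(ii), so we may keep a single scale $\ell\ge i$. At this scale,
  \[
    y_{\ell j}\le9\,\frac{\lambda_\ell}{d}\Big(\frac{16\ell\lambda_\ell}{r}+\frac{\lambda_\ell}{d}\Big)\le153\eta^2\le1.
  \]
  By the same lemma, the bracket is therefore at least $\frac12\big(e^{2\lambda_\ell^2\ip{a_j,v}^2}-1\big)$. Inserting this into \eqref{eq:sum} and using $i\le\ell$ proves \eqref{eq:spread}.
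\end{proof}

Let $v^*$ be the final value of $v$. For $i\le t$, let $v^{ij}$ be its value just before $x_{ij}$ is exposed, and for $i>t$ let $v^{ij}:=v^*$. Define
\[
  E_i:=\sum_{j=1}^nx_{ij}\ip{a_j,v^{ij}},\qquad i=1,\dots,p,
\]
so that $E_i=\ip{v^*,\xi_i}$ for $i>t$. For $i\le t$, let $N_i=1$ if round $i$ ends with $\sum_{j\in J^+}\|a_j\|_2^2<\alpha$, and $N_i=0$ otherwise.

\begin{lemma}\label{lem:gain}
  For $i\le t$, we have $\ip{v^*,\xi_i}\ge9\delta-\gamma_i$, where $\gamma_i:=N_i+(|E_i|-\delta)_+$.
\end{lemma}

\begin{proof}
  We follow $\ip{v,\zeta}$ through round $i$, where $\zeta$ is the exposed part of $\xi_i$. It starts at zero. An entry that is not accepted adds $x_{ij}\ip{a_j,v^{ij}}$. Since $w\perp\zeta$, an accepted entry adds the same term and, in addition,
  \[
    \sigma x_{ij}\ip{w,a_j}=\sigma x_{ij}\|w\|_2^2\ge\frac1{40}\|a_j\|_2^2,
  \]
  by \eqref{eq:choice}. If $N_i=0$, the additional terms sum to at least $\alpha/40=10\delta$. All updates in later rounds are orthogonal to $\xi_i$. Hence $\ip{v^*,\xi_i}\ge10\delta(1-N_i)+E_i\ge9\delta-\gamma_i$.
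\end{proof}

\paragraph{Probability Estimates}

So far, all statements hold for every outcome. We now show that the errors are small, with enough probability for a union bound.

\begin{lemma}\label{lem:prob}
  For every $\ell\in\scales$,
  \begin{equation}\label{eq:on}
    \Pr\Big[\sum_{i\le\ell}\gamma_i>2\delta\ell\Big]\le2\Big(\frac{ep}{\ell}\Big)^{-7\ell}.
  \end{equation}
  Moreover,
  \begin{equation}\label{eq:off}
    \Pr\Big[\sum_{i>t}\big(|\ip{v^*,\xi_i}|-\delta\big)_+>\delta t\Big]\le\Big(\frac{ep}{t}\Big)^{-7t}.
  \end{equation}
\end{lemma}

\begin{proof}
  At each exposure, $j$, $\sigma$ and $v^{ij}$ are functions of the entries exposed before. Conditionally on these entries, $x_{ij}$ has its original distribution. We write $\E_i$ for the expectation conditional on $x_1,\dots,x_{i-1}$, and $\lambda:=\lambda_\ell$.

  We begin with $N_i$. By Lemma \ref{lem:entry}, the index chosen in the loop is accepted with conditional probability at least $\theta/800$. Let $\chi$ be the indicator of this event and $y:=d\|a_j\|_2^2\in[0,1]$. As $1-e^{-y}\ge y/2$, the conditional expectation of $e^{-y\chi}$ is at most $e^{-\theta y/1600}$. Consequently,
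  \[
    \exp\Big(\frac{d\theta}{1600}\sum_{j\in J}\|a_j\|_2^2-d\sum_{j\in J^+}\|a_j\|_2^2\Big)
  \]
  is a supermartingale during the loop, with initial value one. If $N_i=1$, its value at the end of the loop is at least $e^{d/3200-d\alpha}=e^{\alpha d}$. Thus $\E_iN_i\le e^{-\alpha d}$. Since $\lambda\le\eta d\le\alpha d$, we obtain
  \begin{equation}\label{eq:mgfN}
    \E_ie^{\lambda N_i}\le2.
  \end{equation}

  Next, we consider $E_i$, where either $i\le\ell$, or $i>t$ and $\ell=t$. We claim that for every outcome
  \begin{equation}\label{eq:compensator}
    \theta\sum_{j=1}^n\Big(e^{2\lambda^2\ip{a_j,v^{ij}}^2}-1\Big)\le25\eta\lambda=\frac{\delta\lambda}2.
  \end{equation}
  If $j$ is exposed inside the loop, then \eqref{eq:choice} and \eqref{eq:small} give
  \[
    2\lambda^2\ip{a_j,v^{ij}}^2\le\frac{8\ell\lambda^2}{r}\|a_j\|_2^2\le8\eta\lambda\|a_j\|_2^2\le8\eta^2\le1.
  \]
  By $e^y-1\le2y$ on $[0,1]$ and \eqref{eq:normal}, these indices contribute at most $16\eta\lambda$. For all other indices, $v^{ij}$ is one and the same vector, so they contribute at most $9\eta\lambda$ by \eqref{eq:spread}. This proves the claim.

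  By Lemma \ref{lem:entry}, the partial products of
  \[
    \prod_j\exp\Big(\pm\lambda x_{ij}\ip{a_j,v^{ij}}-\theta\big(e^{2\lambda^2\ip{a_j,v^{ij}}^2}-1\big)\Big),
  \]
  taken in the order of exposure, form a supermartingale. With \eqref{eq:compensator}, this yields $\E_ie^{\pm\lambda E_i}\le e^{\delta\lambda/2}$, and hence
  \begin{equation}\label{eq:mgfE}
    \E_ie^{\lambda(|E_i|-\delta)_+}\le1+2e^{-\delta\lambda/2}=1+2\Big(\frac{\ell}{ep}\Big)^4\le1+\frac\ell p.
  \end{equation}

  Finally, we iterate \eqref{eq:mgfN} and \eqref{eq:mgfE} and apply Markov's inequality. Each of the sums $\sum_{i\le\ell}N_i$ and $\sum_{i\le\ell}(|E_i|-\delta)_+$ exceeds $\delta\ell$ with probability at most $2^\ell e^{-\delta\lambda\ell}\le(ep/\ell)^{-7\ell}$, which is \eqref{eq:on}. Likewise, the probability in \eqref{eq:off} is at most $(1+t/p)^pe^{-\delta\lambda_tt}\le(ep/t)^{-7t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nsp}]
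  Consider lists $(k_1,\epsilon_1),\dots,(k_t,\epsilon_t)$ of distinct column indices and signs. We call a list \emph{admissible} if the indices $k_i$ increase within each block of positions $\ell/2<i\le\ell$, $\ell\in\scales$. For every admissible list, run the construction with $x_i=\epsilon_iX_{k_i}$ for $i\le t$ and with the remaining columns of $X$ as $x_{t+1},\dots,x_p$. By symmetry, these vectors have the required distribution.

  The event in \eqref{eq:on} depends only on the first $\ell$ items of the list. These items are determined by their signs and by the nested sets $\{k_1,\dots,k_{\ell'}\}$, $\ell'=\ell,\ell/2,\dots,1$. The number of possibilities is therefore at most
  \[
    2^\ell\binom p\ell 2^{\ell+\ell/2+\cdots}\le8^\ell\Big(\frac{ep}\ell\Big)^\ell\le\Big(\frac{ep}\ell\Big)^{4\ell}.
  \]
  Since $(ep/\ell)^\ell\ge ep$, the probability that one of the events in \eqref{eq:on} or \eqref{eq:off} occurs for some admissible list is at most $\sum_{\ell\in\scales}3(ep/\ell)^{-3\ell}\le3p(ep)^{-3}\le p^{-2}$. Assume that none occurs.

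  Let $h\in\R^p$. It suffices to consider a set $S$ of $t$ largest entries in absolute value. Sort $S$ by decreasing $|h_k|$, and then reorder each block by index. With signs such that $h_{k_i}=\epsilon_i|h_{k_i}|$, this is an admissible list. Let $v^*$ be its certificate.

  For each $g\le t$, the $g$ largest entries lie in the first $\ell$ positions of the list, for some $\ell\in\scales$ with $\ell\le2g$. The corresponding $\gamma_i\ge0$ therefore sum to at most $4\delta g$. Summation by parts in the sorted order gives $\sum_{i\le t}\gamma_i|h_{k_i}|\le4\delta\|h_S\|_1$. By Lemma \ref{lem:gain},
  \[
    \ip{v^*,Mh_S}=\sum_{i\le t}|h_{k_i}|\ip{v^*,\xi_i}\ge5\delta\|h_S\|_1.
  \]
  As the event in \eqref{eq:off} does not occur, we also have
  \[
    |\ip{v^*,Mh_{S^c}}|\le\delta\|h_{S^c}\|_1+\delta t\|h_{S^c}\|_\infty\le\delta\|h_{S^c}\|_1+\delta\|h_S\|_1.
  \]
  With $\|v^*\|_2\le\sqrt t$ from \eqref{eq:invariants}, we conclude that
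  \[
    4\delta\|h_S\|_1-\delta\|h_{S^c}\|_1\le\ip{v^*,Mh}\le\sqrt t\,\|Mh\|_2.
  \]
  Dividing by $4\delta$ completes the proof.
\end{proof}

\subsection{Sparse Matrix Factorization}
\label{sec:factor}

The retained set $L$ depends on $X$, so we need guarantees that hold for all right factors at once. Let $I_k:=\supp X_k$ and $\tau=\lceil s/20\rceil$. The first two results are deterministic.

\begin{lemma}\label{lem:ratios}
  Assume that $|I_k|\ge s/2$ for all $k$, and $|I_k\cap I_{k'}|\le\Delta:=s/(50\bt^2)$ for all $k\ne k'$. Then for every $Z$ of rank $p$ with $\bt$-sparse columns, $\textnormal{\textsc{Ratios}}(XZ,\tau)$ returns a scaled permutation of $X$.
\end{lemma}

\begin{proof}
  Let $Y=XZ$ and $T_l:=\supp Z_l$. We first show that for $l\in U$ and $|U|\le2\bt$,
  \begin{equation}\label{eq:H}
    H_l(U)=\{Z_{kU}/Z_{kl}:\ k\in T_l\}.
  \end{equation}
  Let $k\in T_l$. The samples in $U$ involve at most $2\bt^2$ components. Hence at least $s/2-2\bt^2\Delta\ge s/20$ rows $j\in I_k$ lie in the support of no other one of them. These rows satisfy $Y_{jU}=X_{jk}Z_{kU}$, which shows ``$\supseteq$''.

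  Conversely, let $\rho$ lie outside the right hand side. For each $k\in T_l$, fix $l_k\in U$ with $\rho_{l_k}\ne Z_{kl_k}/Z_{kl}$. Suppose that $Y_{jl}\ne0$ and $Y_{jU}=Y_{jl}\rho$. Then $j\in I_k$ for some $k\in T_l$. Moreover, $j\in I_{k'}$ for some other $k'\in T_l\cup T_{l_k}$, because otherwise $Y_{jl_k}/Y_{jl}=Z_{kl_k}/Z_{kl}$. There are at most $2\bt^2$ such pairs $(k,k')$, and therefore at most $2\bt^2\Delta<s/20$ such rows. This proves \eqref{eq:H}.

  A sample with $T_l=\emptyset$ contributes no vectors. For every other sample, the while loop starts with $|U|=|H_l(U)|=1$ and increases $|H_l(U)|$ in each step. By induction $|U|\le|H_l(U)|\le\bt$, so that \eqref{eq:H} applies to all sets that are examined. When the loop stops, every restriction map $H_l(U\cup\{l'\})\to H_l(U)$ is onto by \eqref{eq:H}, and hence bijective by the stopping rule. The extended vectors are thus exactly the rows $k\in T_l$ of $Z$, divided by $Z_{kl}$.

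  Since $Z$ has rank $p$, its rows are non-zero and pairwise non-parallel. So each row is kept exactly once, that is, $Z=P\Gamma\bZ$. Then $\bZ\bZ^+=I$ and $Y\bZ^+=XP\Gamma$.
\end{proof}

\begin{lemma}\label{lem:lines}
  Assume that $|I_k\cap I_{k'}|\le s/50$ for all $k\ne k'$, and that each $I_k$ has at least $s/20$ elements that lie in no other $I_{k'}$. Then for every $Z$ of rank $p$, $\textnormal{\textsc{Lines}}(XZ,\tau)$ returns a scaled permutation of $X$.
\end{lemma}

\begin{proof}
  Right multiplication by $Z$ is injective, so it suffices to count the non-zero rows of $X$ on each line. Every coordinate axis contains at least $s/20$ of them. On any other line, their indices lie in a single intersection $I_k\cap I_{k'}$, so there are fewer than $s/20$. Hence $Z=P\Gamma\bZ$, and we conclude as before.
\end{proof}

For the remaining range, we quote the following result.

\begin{theorem}[{\cite[Theorem 1.1]{Adamczak}, with the greedy step of \cite{SWW}}]\label{th:spud}
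  Let $X$ be as in Definition \ref{def:model}, with $n\ge Cp\log p$ and $2/p\le s/n\le c/\sqrt p$. With probability at least $1-1/n-Cpe^{-cs}$, \textnormal{\textsc{ER-SpUD}} applied to $XZ$ returns a scaled permutation of $X$ for every $Z$ of rank $p$.
\end{theorem}

The references state this for one invertible $Z$. The form above is equivalent, because the routine only uses the column span of $XZ$, which equals that of $X$.

Clustering ratios of observations is a classical technique in blind source separation \cite{BZ,YR}, and \textsc{Lines} is its simplest form. The closest guarantee to Lemma \ref{lem:ratios} that we know is due to Murray and Tanner \cite{MT}, who factor an over-complete product by counting repeated values. They allow denser columns in $Z$, but assume that $X$ is binary and that $Z$ has random supports and distinct subset sums within each column. In Lemma \ref{lem:ratios}, the non-zero values of $X$ are arbitrary and $Z$ may be chosen adversarially.

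\subsection{Proof of the Algorithms}
\label{sec:algorithms}

\begin{lemma}\label{lem:typical}
  Let $s\ge C\log p$ and $p\ge600$. With probability at least $1-C/p$, all columns satisfy
  \begin{equation}\label{eq:columns}
    s/2\le|I_k|\le2s,\qquad\nu^2s/2\le\|X_k\|_2^2\le2\nu^2s,
  \end{equation}
  the assumptions of Lemma \ref{lem:ratios} hold in case \eqref{eq:wide}, and those of Lemma \ref{lem:lines} hold in case $\theta<2/p$.
\end{lemma}

\begin{proof}
  The size $|I_k|$ is binomial with mean $s$. The squared norm $\|X_k\|_2^2$ has mean $\nu^2s\ge s/100$ and is a sum of independent terms with $\E X_{jk}^{2i}\le\theta\,2^{i+1}i!$, by Lemma \ref{lem:entry}. By the inequalities of Chernoff and Bernstein, \eqref{eq:columns} fails for a given $k$ with probability at most $Ce^{-cs}$.

  The overlap $|I_k\cap I_{k'}|$ is binomial with mean $\theta s$. It exceeds a number $\Delta\ge2e\theta s$ with probability at most $(e\theta s/\Delta)^\Delta\le2^{-\Delta}$. We use $\Delta=s/(50\bt^2)$ in case \eqref{eq:wide}, and $\Delta=s/50$ in case $\theta<2/p\le1/300$. In both cases $\Delta\ge2e\theta s$ and $2^{-\Delta}\le p^{-3}$.

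  If $\theta<2/p$, the number of elements that belong only to $I_k$ is binomial with mean $s(1-\theta)^{p-1}\ge s/10$. It is below $s/20$ with probability at most $e^{-s/80}$. A union bound over all columns and pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
  We may assume $p\ge600$, since otherwise the probability bound is void for large $C$. By \eqref{eq:sr} and \eqref{eq:mu}, we have $s\ge C\log p$. We work on the intersection of the events of Lemma \ref{lem:typical}, of Theorem \ref{th:nsp} for the matrix $WA$ and, if \textsc{ER-SpUD} is used, of Theorem \ref{th:spud}. It does not depend on $Z$ and has probability at least $1-C/p$.

  For $l\in L$, both $Y_l$ and $XZ_l$ solve $Ay=B_l$. The first is $u$-sparse by the definition of $L$, and the second because $2s\bt\le u$. By \ref{A3} they coincide, so that $\bY=XZ_L$. By \ref{A2} and \ref{A4}, one of Lemma \ref{lem:ratios}, Lemma \ref{lem:lines} and Theorem \ref{th:spud} applies and gives $\bX=XP\Gamma$.

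  Let $M=\sqrt{n/s}\,WAX/\|WA\|_F$ and $\Lambda=\sqrt s\,S_X$. Up to the order and signs of its columns, which do not affect the robust NSP, $\bar M$ equals $M\Lambda$. By \eqref{eq:columns}, the diagonal entries of $\Lambda$ lie in $[\omega,2\omega]$, with $\omega=1/(\sqrt2\nu)\ge1/\sqrt2$. The robust NSP of $M$, applied to $\Lambda h$, gives
  \[
    \omega\|h_S\|_1\le\frac14\cdot2\omega\|h_{S^c}\|_1+C\sqrt t\,\|M\Lambda h\|_2.
  \]
  Dividing by $\omega$ proves the robust NSP of $\bar M$. The last claim is Proposition \ref{prop:recovery}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unknown}]
  On the same event, one of the runs returns $Xz$, which is $2st$-sparse by \eqref{eq:columns}. Every run that is not discarded returns a solution of $Ax=b$. By injectivity, any solution other than $Xz$ has more than $2st$ non-zero entries.
\end{proof}

\subsection{Feasibility and Optimality of the Assumptions}
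\label{sec:feasible}

\paragraph{The a-priori Assumptions}

We start with the two statements on condition \eqref{eq:sr}.

\begin{proof}[Proof of Corollary \ref{cor:every}]
  For (i), take $W=I$. For (ii), choose $W$ so that the rows of $WA$ are an orthonormal basis of the row space of $A$. Then $\sr(WA)=\rank(A)$, and $\mu(WA)\le n/\rank(A)$ by \eqref{eq:mu}.

  For (iii), let $k$ be the largest integer such that any $k$ columns of $A_0$ are linearly independent. The kernel of $A_0$ contains a non-zero $(k+1)$-sparse vector but, by injectivity, no non-zero $2\lfloor st\rfloor$-sparse one. Hence $k\ge2\lfloor st\rfloor\ge st$. For a generic $G\in\R^{k\times m}$, any $k$ of the columns $g_1,\dots,g_n$ of $GA_0$ are still independent. For such vectors, Forster's theorem \cite{Forster} provides an invertible $T\in\R^{k\times k}$ with
  \[
    \sum_{j=1}^n\frac{(Tg_j)(Tg_j)^T}{\|Tg_j\|_2^2}=\frac nkI_k.
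  \]
  Put $W=TG$ and $D_{jj}=1/\|Tg_j\|_2$. Then $WA_0D$ has unit columns and stable rank $k\ge st\ge Ct\log p$, which implies \eqref{eq:sr}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:optimal}]
  (i) If $\ell_1$-minimization with an $m'\times p$ matrix recovers all $2k$-sparse vectors, then $m'\ge k\log(p/(4k))/\log9$, see \cite[Theorem 10.11]{FR}. Apply this with $k=\lfloor t/2\rfloor$ to a maximal set of independent rows of $AX$, so that $m'\le\rank(A)$. Together with the trivial bound $m'\ge t$, this gives the inequality. The equality follows from $\sr(WA)\le\rank(A)$ and the proof of Corollary \ref{cor:every}(ii).

  (ii) The columns of $AX$ vanish independently, each with probability at least $(1-\theta)^{km}\ge e^{-2s/\mu(A)}\ge p^{-1/2}$.

  (iii) Let $A=W=I_n$, $p=n^2$, $Z=I_p$, $\bt=1$, $u=n$, $s=C\log n$ and $t=\lfloor cn/\log n\rfloor$. For suitable constants and large $n$, all assumptions hold. By Lemma \ref{lem:entry} and Chernoff's inequality, with probability tending to one the first row of $X$ has $t$ entries that are at least $1/20$. Let $z$ equal $t^{-1/2}$ in these positions and zero elsewhere. By \eqref{eq:columns}, the first entry of $XS_Xz$ is at least $\sqrt t/(20\sqrt{2s})$, and $\bar M$ equals $XS_X$ up to the order and signs of its columns.
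\end{proof}

\paragraph{The a-posteriori Assumption}

Assumption \ref{A4} holds with high probability if $Z$ has rank $p$, $u\ge2s\bt$, and $A$ has the NSP of order $2s\bt$. As in \cite{W21}, we use Gaussian matrices to show that all assumptions are compatible. Fix $\bt$, let $s$ be a large constant multiple of $\log p$, and let $A$ have independent standard normal entries, with
\[
  n>m\ge C\Big(t\log\frac{ep}t+s\bt\log n\Big).
\]
With probability $1-Ce^{-cm}$, we have $m/2\le\|A_j\|_2^2\le2m$ for all $j$ and $\|A\|\le3\sqrt n$, and $A$ has the NSP of order $2s\bt$, see \cite[Chapter 9]{FR}. Thus $\mu(A)\le4$ and $\sr(A)\ge m/18$. For large $n$, Assumptions \ref{A2}--\ref{A4} follow with \eqref{eq:wide} and $u=2s\bt$.

For instance, we can take $p=m^2$, $t=\lfloor m/(4s)\rfloor$ and any $n$ between $2m$ and $\exp(c'm/\log m)$, where $c'>0$ depends only on $\bt$. Almost surely any $m$ columns of $A$ are independent, so Theorem \ref{th:unknown} applies as well. At the lower end of this range, $X$ is highly over-complete. At the upper end, the trained algorithm solves \eqref{eq:l0} for solutions with of the order of $m$ non-zero entries, although by Proposition \ref{prop:optimal}(i) no matrix of this size has an NSP of order larger than $O(\log m)$.

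For a deterministic $Z$ of rank $p$, Assumptions \ref{A3} and \ref{A4} can also be replaced by conditions that are easy to check. Let $A$ have unit columns and
\[
  \max_{j\ne j'}|\ip{A_j,A_{j'}}|\le\frac{c}{\log(npq)},\qquad\sr(A)\ge Cs\bt\log(npq).
\]
Under these conditions, $\ell_1$-minimization recovers a vector with Bernoulli support of expected size at most $s\bt$ and independent uniform signs with probability at least $1-1/(pq)$. This result goes back to Tropp, see \cite[Section 14.2]{FR}. Each $XZ_l$ is such a vector, because its entries are independent, identically distributed and symmetric. With $u=n$, we obtain $\bY=XZ$ with probability at least $1-1/p$, and the rest of the proof of Theorem \ref{th:main} is unchanged.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:entry}
  An entry $x=\Omega R$ in Definition \ref{def:model} satisfies, for all integers $i\ge1$ and all $y\in\R$,
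  \[
    \Pr\big[\pm x\ge\tfrac1{20}\big]\ge\frac\theta{800},\qquad\E x^{2i}\le\theta\,2^{i+1}i!,\qquad\E e^{yx}\le\exp\big(\theta(e^{2y^2}-1)\big).
  \]
\end{lemma}

\begin{proof}
  The Paley--Zygmund inequality gives $\Pr[|R|\ge\frac1{20}]\ge\frac14(\E|R|)^2/\E R^2\ge\frac1{400}$, and the first claim follows by symmetry. Integrating the tail bound gives $\E R^{2i}\le2^{i+1}i!$. With symmetry and $(2i)!\ge2^i(i!)^2$, this yields $\E e^{yR}\le1+\sum_{i\ge1}2y^{2i}/i!\le e^{2y^2}$. Finally, $\E e^{yx}=1+\theta(\E e^{yR}-1)$.
\end{proof}

\begin{lemma}\label{lem:phi}
  For $x,h\in\R$ and $y\ge0$, we have
  \begin{enumerate}[label=(\roman*)]
    \item $\frac12\phi(x+h,y+h^2)+\frac12\phi(x-h,y+h^2)\le\phi(x,y)$,
    \item $\phi(x,y)-1+\frac y2\ge0$, and $\phi(x,y)-1+\frac y2\ge\frac12\big(e^{x^2/4}-1\big)$ if $y\le1$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For a standard normal variable $g$, we have $\phi(x,y)=\E e^{gx-g^2y/2}$. Thus (i) follows from $\cosh(gh)\le e^{g^2h^2/2}$. For (ii), the inequality $(1+y)^{-1/2}\ge1-y/2$ gives
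  \[
    \phi(x,y)-1+\frac y2\ge\frac1{\sqrt{1+y}}\Big(\exp\Big(\frac{x^2}{2(1+y)}\Big)-1\Big),
  \]
  which implies both bounds.
\end{proof}

\end{document}
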